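\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\hP}{\widehat{\mathbb{P}}_n}
\newcommand{\ha}{\widehat{\alpha}_n}
\newcommand{\eps}{\varepsilon}

\title{Rao--Blackwellization without sufficiency:\\ auxiliary information and its price in observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
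We prove a substitute for the Rao--Blackwell theorem that needs no sufficient statistic. It holds in every regular parametric model whose parameter is a weakly continuous function of the law, and more generally under any auxiliary information made of countably many smooth relations between bounded expectations. A randomized rule, which does not depend on the unknown law $P$, keeps $n$ out of $n+k_n$ observations, with $k_n=o(n)$. The law of the kept points is at most $(1+\eps_n)P^n$, where $\eps_n\to0$ uniformly over the model, and averaging over the rule projects influence functions onto the tangent space. The resulting informed empirical measure is thus asymptotically efficient, while at every $n$ its risk for any nonnegative convex loss is at most $1+\eps_n$ times that of $\PP_n$. We then determine the price $k_n$. When the model has a locally Lipschitz derivative, $k_n/\sqrt n\to\infty$ suffices. In parametric models with square integrable log-likelihood ratios this is also necessary, for arbitrary Markov kernels, unless the model is an exponential family. For the known expectation of an unbounded function with a known bound on its moment of order $p>2$, the threshold is $n^{p/(2p-2)}$ under mild nondegeneracy conditions. Finally, $\eps_n$ can be made zero if the sample size is random and equals $n+k_n$ with probability tending to one.
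\end{abstract}

\textit{Keywords:} auxiliary information, Rao--Blackwell theorem, empirical processes, convex order, asymptotic efficiency, exponential families, concentration.

\textit{AMS Subject Classification:} 62B05 ; 62B15 ; 62G20 ; 62G30 ; 60E15 ; 60F17.

\section{Introduction}

Something is usually known about the law $P$ of a sample before it is observed. A census gives some of its expectations, a symmetry imposes relations between them, and a parametric model expresses all of them through finitely many numbers. In each case the auxiliary information is a set $\M$ of laws known to contain $P$. A classical way to use it is due to Rao \cite{rao} and Blackwell \cite{blackwell}: draw a new sample conditionally on a sufficient statistic and average the estimator over this draw. No convex risk increases, whatever the sample size. However, under the usual regularity conditions only exponential families have a sufficient statistic of fixed dimension \cite{koopman}. In the Cauchy location model, for instance, the method leaves every symmetric estimator unchanged.

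The general theory is therefore asymptotic. When an expectation $Pg$ is known, efficient estimators of $P$ are obtained by minimum divergence \cite{haberman} or by empirical likelihood \cite{owen}, \cite{qin}. Raking is studied in \cite{albertus} and growing families of control variates in \cite{portier}. Our starting point is the work of Arradi-Alaoui \cite{source}. There, the two Kullback--Leibler projections of the empirical measure $\PP_n$ are shown to have a common explicit approximation $\PP_n^I$, which satisfies a Donsker theorem with reduced variance. It follows that the informed process has smaller deviation probabilities than the usual one once $n$ exceeds a threshold, which depends on $P$, on the functions and on the level of the deviation. This raises a question. Can an information be used efficiently while keeping, at every $n$ and for every $P\in\M$, the risk bounds enjoyed by $\PP_n$? The measure $\PP_n^I$ does not do so, since it may give negative mass to a set.

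We answer this question for nonlinear information and for expectations of unbounded functions, and we find the number of observations that it costs. We construct randomized rules that keep $n$ points $Y$ out of $n+k_n$, in such a way that
\[
\Law_P(Y)\le(1+\eps_n)P^n\quad\text{for all }P\in\M\text{ and all }n,\qquad \eps_n\to0,
\]
and that averaging over the rule projects influence functions onto the tangent space of $\M$. One rule serves for all estimators and all losses. The results are the following.
\begin{itemize}
\item Such rules exist with $k_n=o(n)$ when the information consists of countably many smooth relations between bounded expectations (Theorem \ref{main}). This covers every regular parametric model with a weakly continuous parameter, smooth bounded estimating equations, and symmetry about an unknown point.
\item If the derivatives are $\beta$-H\"older, $k_n\gg n^{1/(1+\beta)}$ suffices, and no exponent can be improved (Proposition \ref{holder}). For $\beta=1$ the threshold is $\sqrt n$. Among regular parametric models with square integrable log-likelihood ratios, only exponential families can escape it (Theorem \ref{pkd}).
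\item In the setting of \cite{source}, with $g$ unbounded and a known bound on $P|g|^p$, $p>2$, the threshold is $n^{p/(2p-2)}$. With a second moment bound only, no $k_n=o(n)$ works (Theorems \ref{momentup} and \ref{momentlow}, the second under nondegeneracy conditions).
\item With a random sample size the kept points can be made exactly i.i.d.\ (Theorem \ref{exact}). With a fixed sample size this is impossible in general (Remark \ref{complete}).
\end{itemize}
The risk bounds are uniform over $\M$. The efficiency is pointwise in $P$, and we claim no rate for it.

The closest earlier constructions replace sufficiency by asymptotic sufficiency. This idea goes back to Le Cam \cite{lecam}. It underlies the approximate co-sufficient sampling of Barber and Janson \cite{barber} and the local asymptotic Rao--Blackwellization of Kaji \cite{kaji}. Their guarantees are in total variation or in the limit experiment, so they do not control unbounded losses or small probabilities at a given $n$. A bound on the density does. Kagan \cite{kagan} showed that averaging over uniform deletions is efficient only in exponential families, and Hoeffding \cite{hoeffding} showed that unbounded moment constraints admit no nontrivial bounded symmetric unbiased estimator of zero. Our lower bounds are in the spirit of these two results. Deleting points to balance a sample from a known law is studied in \cite{dwivedi}. The persistent velocity that drives our deletions is borrowed from nonreversible Monte Carlo methods \cite{diaconis}, \cite{bierkens}.

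Section \ref{framework} contains the definitions. In Section \ref{geometry} we define smooth information and compute its tangent space in two families of models. Section \ref{chain} studies a Markov chain of deletions, from which the informed empirical measure is built in Section \ref{construction}. The lower bounds are proved in Section \ref{price}. Section \ref{concentration} gives the concentration inequalities and the Donsker theorem, and Section \ref{symmetry} applies them to a centre of symmetry.

\section{Framework}\label{framework}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P\in\M$ on a Polish space $\X$. We write $\PP_n$ for the empirical measure of the first $n$ observations and $\alpha_n=\sqrt n(\PP_n-P)$. The norm of $L^2(P)$ is $\|\cdot\|$ and $L^2_0(P)$ is the subspace of centred functions. Euclidean and other Hilbert norms are written $|\cdot|$, and $|\cdot|_1$ is the $\ell^1$ norm of $\R^m$.

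A \emph{rule of price $k$} is a Markov kernel from $\X^{n+k}$ to $\X^n$. It may depend on $\M$ but not on $P$. Its output on $X=(X_1,\dots,X_{n+k})$ is $Y=(Y_1,\dots,Y_n)$, with law $\Law_P(Y)$. It is a \emph{selection rule} if it draws a set $I$ of $n$ indices with some probability $\pi(I\mid X)$ and returns $Y=X_I$. For a statistic $S$ on $\X^n$ we set $\widehat S=\E[S(Y)\mid X]$. In particular the informed empirical measure and process are
\[
\hP=\E\Big[\frac1n\sum_{i=1}^n\delta_{Y_i}\ \Big|\ X\Big],\qquad \ha=\sqrt n(\hP-P).
\]
For a selection rule, $\hP$ is a probability measure carried by the sample.

Each model below comes with closed subspaces $\TT_P\subset L_0^2(P)$, its tangent spaces. We denote by $\Pi_P$ the orthogonal projection of $L^2(P)$ onto $\TT_P$, and we put $f^\perp=f-Pf-\Pi_Pf$.

\begin{definition}
A sequence of rules with prices $k_n=o(n)$ is \emph{faithful} on $\M$ if there are numbers $\eps_n\to0$ such that
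\begin{equation}\label{faithful}
\Law_P(Y)\le(1+\eps_n)P^n\qquad\text{for all }P\in\M\text{ and }n\ge1.
\end{equation}
It is \emph{efficient} at $P$ if
\begin{equation}\label{efficient}
\ha(f)=\alpha_n(\Pi_Pf)+o_p(1)\qquad\text{for all }f\in L^2(P).
\end{equation}
\end{definition}

\begin{remark}\label{dense}
By Jensen's inequality, \eqref{faithful} gives $\E(|\ha(f)|-c)_+^2\le(1+\eps_n)\E(|\alpha_n(f)|-c)_+^2$ for all $c\ge0$. Hence $\E\ha(f)^2\le(1+\eps_n)\|f\|^2$ and the variables $\ha(f)^2$ are uniformly integrable. For a faithful sequence it is thus enough to check \eqref{efficient} on a set spanning a dense subspace of $L_0^2(P)$, and the remainder then tends to zero in quadratic mean.
\end{remark}

\section{A geometrical description of the information}\label{geometry}

\begin{definition}\label{smooth}
The model $\M$ satisfies a \emph{smooth information} if
\[
\Phi_l(Pg_l)=0\qquad\text{for all }P\in\M\text{ and }l\ge1,
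\]
where each $g_l$ is a bounded measurable map from $\X$ to a separable Hilbert space $H_l$, and each $\Phi_l:H_l\to\R$ has a gradient that is uniformly continuous on bounded sets. The information is \emph{of class $C^{1,\beta}$}, $0<\beta\le1$, if each gradient is $\beta$-H\"older on bounded sets. The normal functions and the tangent space at $P$ are
\[
\xi_l=\langle\nabla\Phi_l(Pg_l),\,g_l-Pg_l\rangle,\qquad \TT_P=\{a\in L_0^2(P):\ P(a\xi_l)=0\text{ for all }l\}.
\]
\end{definition}

No uniformity in $l$ and no independence of the relations is required. Known marginals, independence of two coordinates, or the known variance of a bounded variable are of this form. The next lemma shows that local equations are enough.

\begin{lemma}\label{local}
Let $g$ be a bounded measurable map into a separable Hilbert space $H$, and let $E_P$, $P\in\M$, be subspaces of $H$. Assume that each point of $\{Pg:P\in\M\}$ is the centre of an open ball $U$ on which there is a map $\Psi$, with values in a separable Hilbert space and with uniformly continuous derivative, such that
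\[
\Psi(Pg)=0,\qquad \ker D\Psi(Pg)=E_P\qquad\text{whenever }P\in\M,\ Pg\in U.
\]
Then $\M$ satisfies a smooth information with $\TT_P=\{a\in L_0^2(P):P(ag)\in E_P\}$. It is of class $C^{1,\beta}$ if the maps $D\Psi$ are $\beta$-H\"older.
\end{lemma}

\begin{proof}
For a ball $U$ with centre $y_0$, let $\chi(y)$ be a smooth function of $|y-y_0|^2$ that is positive at $y_0$ and zero outside the ball of half the radius. The coordinates of $\chi\Psi$, extended by zero, are relations as in Definition \ref{smooth}. A function $a\in L^2_0(P)$ is orthogonal to their normal functions if and only if $\chi(Pg)=0$ or $P(ag)\in E_P$. By separability, countably many of the open sets $\{\chi>0\}$ cover $\{Pg:P\in\M\}$.
\end{proof}

\subsection{Parametric models}

Let $\Theta\subset\R^d$ be open. As in \cite{bkrw}, a dominated family $(P_\theta)_{\theta\in\Theta}$ with densities $p_\theta$ is \emph{regular} if $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$ and the Fisher information is invertible. The score is denoted by $\dot\ell_\theta$. We say that the parameter is \emph{weakly continuous} if $P_{\theta_j}\Rightarrow P_\theta$ implies $\theta_j\to\theta$.

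\begin{proposition}\label{parametric}
A regular parametric model with a weakly continuous parameter satisfies a smooth information for which $\TT_{P_\theta}$ is spanned by the coordinates of $\dot\ell_\theta$. It is of class $C^{1,\beta}$ if the derivative of $\theta\mapsto\sqrt{p_\theta}$ is locally $\beta$-H\"older in $L^2$.
\end{proposition}

\begin{proof}
Embed $\X$ homeomorphically in $[0,1]^{\mathbb N}$ and let $\varphi_1,\varphi_2,\dots$ be the monomials in the coordinates. Their expectations determine weak convergence, and their span is dense in every $L^2(P)$. Set $g=(2^{-j}\varphi_j)_j\in\ell^2$ and $F(\theta)=P_\theta g$. Since $F$ is a bounded quadratic map of $\sqrt{p_\theta}$, it is continuously differentiable, with
\[
DF(\theta)v=P_\theta\big(\langle v,\dot\ell_\theta\rangle g\big).
\]
The map $a\mapsto P_\theta(ag)$ is injective on $L^2(P_\theta)$. Hence $DF(\theta)$ is injective, and $P_\theta(ag)$ lies in its range if and only if $a$ is a linear combination of the scores.

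Fix $\theta_0$ and let $D=DF(\theta_0)$. The map $\theta\mapsto D^*F(\theta)$ is a diffeomorphism on a neighbourhood $\Theta_0$ of $\theta_0$. Call $\vartheta$ its inverse. By weak continuity there is a ball $U$ centred at $F(\theta_0)$ such that $F(\theta)\in U$ implies $\theta\in\Theta_0$. Shrink $U$ so that $D^*U$ is relatively compact in the domain of $\vartheta$, and define $\Psi(y)=y-F(\vartheta(D^*y))$ on $U$. By compactness its derivative is uniformly continuous, and it is $\beta$-H\"older under the last assumption. If $F(\theta)\in U$, then $\Psi(F(\theta))=0$ and
\[
D\Psi(F(\theta))=\mathrm{Id}-DF(\theta)\big(D^*DF(\theta)\big)^{-1}D^*,
\]
whose kernel is the range of $DF(\theta)$. Lemma \ref{local} applies.
\end{proof}

\subsection{Estimating equations}

Let $\Theta$ be a closed ball of $\R^d$ and $\psi:\X\times\Theta\to\R^q$. Let $\M$ be the set of laws $P$ such that $\theta\mapsto P\psi(\cdot,\theta)$ has a unique zero $\theta_P$, this zero is interior, and $D_P=P\,\partial_\theta\psi(\cdot,\theta_P)$ has rank $d$. This is the model of Qin and Lawless \cite{qin}.

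\begin{proposition}\label{equations}
Assume that $g:x\mapsto\psi(x,\cdot)$ is bounded and measurable with values in the Sobolev space $H=H^s(\Theta;\R^q)$, for some $s>d/2+3$. Then $\M$ satisfies an information of class $C^{1,1}$ with the usual tangent space
\[
\TT_P=\{a\in L_0^2(P):\ P(a\,\psi(\cdot,\theta_P))\in\operatorname{range}D_P\}.
\]
\end{proposition}

\begin{proof}
The space $H$ embeds continuously in $C^3$. Fix $P_0\in\M$ and let $D=D_{P_0}$. By the implicit function theorem, for $y$ in a small ball $U$ centred at $P_0g$ the equation $D^*y(\theta)=0$ has a unique solution $\vartheta(y)$ near $\theta_{P_0}$, and $\vartheta$ has two bounded derivatives. Since $\Theta$ is compact and $P_0g$ has only one zero, we may shrink $U$ so that any zero of any $y\in U$ equals $\vartheta(y)$. Put $\Psi(y)=y(\vartheta(y))$. If $P\in\M$ and $Pg\in U$, then $\Psi(Pg)=0$ and
\[
D\Psi(Pg)w=\big(\mathrm{Id}-D_P(D^*D_P)^{-1}D^*\big)w(\theta_P).
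\]
This vanishes if and only if $w(\theta_P)\in\operatorname{range}D_P$, and Lemma \ref{local} applies.
\end{proof}

\section{A deletion chain}\label{chain}

In this section $h:\X\to\R^m$ is a measurable function with $\sum_l\sup|h_l|\le1/2$. Its expectation will be small but unknown. Fix $\sigma\in(0,1]$ and $A\ge4$, and set
\[
\delta=\frac{\sigma}{\sqrt n},\qquad\gamma=A\delta,\qquad T=\lceil A^2/\delta\rceil .
\]
We assume that $T\le n$. This implies $\sigma\sqrt n\ge A^2$, $\gamma\le1$ and $A^2\le T\delta\le2A^2$.

The state of the chain is a list of points together with a velocity $V\in\{-1,1\}^m$. Let $\nu$ be the uniform law on $\{-1,1\}^m$. The chain starts from $(X_1,\dots,X_{n+T})$ and an independent $V_0$ with law $\nu$. From a list $(x_1,\dots,x_J)$, with $\bar h=J^{-1}\sum_jh(x_j)$, one step consists of two moves.
\begin{enumerate}
\item Delete one point, choosing $x_i$ with probability $\big(1+\langle V,h(x_i)-\bar h\rangle\big)/J$.
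\item Put $s=J^{-1}\sum_{j\ne i}h(x_j)$ and $\Gamma=\max(\gamma,|s|_1)$. With probability $1/(1+\Gamma)$ keep $V$. Otherwise draw a new velocity with density $v\mapsto1+\langle v,s\rangle/\Gamma$ with respect to $\nu$.
\end{enumerate}
The list $Y$ left after $T$ steps defines a selection rule of price $T$.

\subsection{Law of the remaining points}

\begin{lemma}\label{law}
For every law $P$ and every $t\le T$, the state at time $t$ has a law bounded by $(1+|Ph|_1)^t\,P^{n+T-t}\otimes\nu$.
\end{lemma}

\begin{proof}
Markov kernels preserve inequalities between measures, so it suffices to consider one step started from $P^J\otimes\nu$. Note that $s$ and $\Gamma$ are functions of the remaining list $y$, and that $h(x_i)-\bar h=(1-1/J)h(x_i)-s$. Integrate out $x_i$ and sum over $i$. After the first move, $(y,v)$ has density
\[
1+\langle v,\mu'-s\rangle,\qquad \mu'=(1-1/J)Ph,
\]
with respect to $P^{J-1}\otimes\nu$. The marginal density of $y$ is $1$. After the second move the density is therefore
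\[
\frac{1+\langle v,\mu'-s\rangle}{1+\Gamma}+\frac{\Gamma+\langle v,s\rangle}{1+\Gamma}=1+\frac{\langle v,\mu'\rangle}{1+\Gamma}\le1+|Ph|_1 .\qedhere
\]
\end{proof}

\subsection{Conditional expectations}

Write $\mu=Ph$ and define $\Lambda:\R^m\to L_0^2(P)$ by $\Lambda u=\langle u,h-\mu\rangle/\sigma$. Its adjoint is $\Lambda^*f=P(fh)/\sigma$. On average the chain preserves the functions orthogonal to $h$ and forgets $h$ itself.

\begin{proposition}\label{means}
Assume that $\sum_l\|h_l\|\le\sigma$ and $T|\mu|_1\le1$. There is an absolute constant $C$ such that, for all $f\in L_0^2(P)$ and $u\in\R^m$,
\begin{align}
\E|\ha(f)-\alpha_n(f)|&\le C\big(A^2|\Lambda^*f|+\sqrt{T/n}\,\|f\|\big),\label{keep}\\
\E|\ha(\Lambda u)|&\le C|u|\big(A^{-1/2}+A^2T/n+T|\mu|_1\big).\label{forget}
\end{align}
\end{proposition}

\begin{proof}
The first assumption shows that $\Lambda$ has norm at most $1$. By the second assumption and Lemma \ref{law}, the expectation of a nonnegative function of the state is at most $e$ times its expectation under the product law. We use this for all the remainders below. Let $\mathcal G_t$ be generated by $X$, $V_0$ and the first $t$ steps. Bars denote averages over the list at time $t$, whose length $J$ lies between $n$ and $2n$. For $f\in L^2_0(P)$, put $z_t(f)=J\bar f/\sqrt n$, so that $\ha(f)=\E[z_T(f)\mid X]$.

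\textit{The list.} The first move gives
\begin{equation}\label{position}
\E[z_{t+1}(f)\mid\mathcal G_t]=z_t(f)-\delta\langle\Lambda^*f,V_t\rangle+r_t(f),
\end{equation}
where
\[
-\sqrt n\,r_t(f)=\bar f\,\big(1-\langle V_t,\bar h\rangle\big)+\big\langle V_t,\overline{fh}-P(fh)\big\rangle .
\]
Under the product law, these two terms have $L^2$ norms at most $\frac32\|f\|/\sqrt J$ and $\frac12\|f\|/\sqrt J$. Thus $\E|r_t(f)|\le C\|f\|/n$. Moreover $\E|\langle\Lambda^*f,V_t\rangle|\le e|\Lambda^*f|$ and $\E|z_0(f)-\alpha_n(f)|\le\sqrt{T/n}\,\|f\|$. Summing \eqref{position} over $t$ proves \eqref{keep}.

\textit{The velocity.} Given $\mathcal G_t$ and the deleted point, $V_{t+1}$ has mean $(V_t+s)/(1+\Gamma)$. Hence
\[
(1+\gamma)\E[\langle u,V_{t+1}\rangle\mid\mathcal G_t]=\langle u,V_t\rangle+\E\big[\langle u,s\rangle-(\Gamma-\gamma)\langle u,V_{t+1}\rangle\mid\mathcal G_t\big].
\]
Since $\langle u,s\rangle=\frac nJ\delta z_t(\Lambda u)+\langle u,\mu\rangle-\langle u,h(x_i)\rangle/J$, we have
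\[
\E|\langle u,s\rangle-\delta z_t(\Lambda u)|\le C|u|\big(\delta T/n+|\mu|_1+1/n\big).
\]
The variable $(\Gamma-\gamma)\langle u,V_{t+1}\rangle$ is a function of the state at time $t+1$, and its two factors are independent under the product law. Under that law, let $s^\circ=s-(1-1/J)\mu$. With $c_l=2\sup|h_l|$, the fourth moment of $Js_l^\circ$ is at most $3J^2\|h_l\|^4+Jc_l^2\|h_l\|^2$. Since $\sum_lc_l\le1$ and $\sigma\sqrt n\ge1$, the Minkowski and Cauchy--Schwarz inequalities give
\[
\big(\E|s^\circ|_1^4\big)^{1/4}\le3^{1/4}\sigma n^{-1/2}+\sqrt\sigma\,n^{-3/4}\le3\delta .
\]
We also have $\Gamma-\gamma\le|\mu|_1+|s^\circ|_1^4/\gamma^3$. Returning to the law of the chain and writing $b=1/(1+\gamma)$, we obtain
\begin{equation}\label{velocity}
\E[\langle u,V_{t+1}\rangle\mid\mathcal G_t]=b\langle u,V_t\rangle+b\delta z_t(\Lambda u)+r'_t(u),\qquad
\E|r'_t(u)|\le C|u|\Big(\frac{\delta}{A^3}+\frac{\delta T+1}{n}+|\mu|_1\Big).
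\end{equation}

\textit{Iteration.} Let $W_t(f,u)=z_t(f)+\langle u,V_t\rangle$, and define on $L_0^2(P)\times\R^m$ the operator
\[
M(f,u)=(f+b\delta\Lambda u,\ bu-\delta\Lambda^*f).
\]
By \eqref{position} and \eqref{velocity}, $\E[W_{t+1}(f,u)\mid\mathcal G_t]=W_t(M(f,u))+r_t(f)+r_t'(u)$. The cross terms cancel in the squared norm of $M(f,u)$, so $M$ has norm at most $\sqrt{1+\delta^2}$. As $T\delta^2\le1$, the powers $M^j$, $j\le T$, have norms at most $\sqrt e$. Write $(f_j,u_j)=M^j(f,0)$. Iterating, and using $\E[V_0\mid X]=0$, we get
\begin{equation}\label{iterate}
\E|\ha(f)-z_0(f_T)|\le C\|f\|\big(A^{-1}+A^2T/n+T|\mu|_1\big).
\end{equation}

\textit{Damping.} With $K=\Lambda\Lambda^*$ we have $f_1=f_0$ and
\[
f_{j+2}-f_{j+1}=b(f_{j+1}-f_j)-b\delta^2Kf_j .
\]
Hence $f_j=p_j(K)f$ for polynomials $p_j$. For $\lambda\in[0,1]$, consider the equation $y(b\gamma-y)=b\delta^2\lambda$. Its discriminant is $b^2\gamma^2(1-4\lambda/(bA^2))\ge b^2\gamma^2/2$, so its roots satisfy $0\le y_1<y_2\le b\gamma<1$ and $y_1\ge\delta\lambda/A$. Since $1-b=b\gamma$, solving the recursion gives
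\[
0\le p_T(\lambda)=\frac{y_2(1-y_1)^T-y_1(1-y_2)^T}{y_2-y_1}\le\sqrt2\,e^{-Ty_1}\le\sqrt2\,e^{-A\lambda}.
\]
For $f=\Lambda u$ it follows that $\|f_T\|^2\le|u|^2\sup_{\lambda\in[0,1]}\lambda p_T(\lambda)^2\le|u|^2/A$. Since $\E|z_0(f_T)|\le\sqrt2\,\|f_T\|$, inequality \eqref{iterate} proves \eqref{forget}.
\end{proof}

\section{Construction of the informed empirical measure}\label{construction}

\subsection{Smooth information}

We can now state the main result.

\begin{theorem}\label{main}
Assume that $\M$ satisfies a smooth information. Then there is a sequence of selection rules that is faithful on $\M$ and efficient at every $P\in\M$. If the information is of class $C^{1,\beta}$, the prices can be any integers such that
\[
k_n=o(n),\qquad k_n/n^{1/(1+\beta)}\longrightarrow\infty .
\]
\end{theorem}

\begin{proof}
We linearize the relations at a pilot sample, which is then discarded.

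\textit{Normalization.} By rescaling, we may assume that $|g_l|\le1$ and that $|\Phi_l|+2|\nabla\Phi_l|\le4^{-l}$ on the unit ball of $H_l$. This does not change $\TT_P$. Let $\omega_l\le4^{-l}$ be the modulus of continuity of $\nabla\Phi_l$ on that ball, and set
\[
\omega(\rho)=\rho+\sum_l2^l\omega_l(\rho).
\]
The function $\omega$ is nondecreasing and subadditive, and $\omega(0+)=0$. We choose $k=k_n=o(n)$ such that
\[
\eta=\sqrt{n/k}\ \omega(k^{-1/2})\longrightarrow0 .
\]
This convergence holds for $k=\lceil cn\rceil$ and every fixed $c>0$, hence also when $c$ tends to zero slowly enough. In the H\"older case we rescale further so that $\omega_l(\rho)\le4^{-l}\rho^\beta$. Then $\eta\le2\sqrt n\,k^{-(1+\beta)/2}$, and any sequence as in the statement can be used.

\textit{The rule.} Take $\sigma=1$ and $A=\eta^{-1/4}$. Since $\eta\ge\sqrt n/k$, we have
\[
T\le2A^2\sqrt n\le2\sqrt\eta\,k,\qquad A^2T/n\le2k/n\longrightarrow0 .
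\]
We only consider $n$ so large that $k\le n$ and $\eta\le10^{-4}$. For the other values of $n$ we keep the first $n$ observations. The pilot consists of the last $L=k-T\ge k/2$ observations. Let $\hat y_l$ be the mean of $g_l$ over the pilot, and put
\[
h_l(x)=\Phi_l(\hat y_l)+\langle\nabla\Phi_l(\hat y_l),\,g_l(x)-\hat y_l\rangle,\qquad 1\le l\le n .
\]
Then $\sum_l\sup|h_l|\le1/2$. We run the chain with this $h$ on $X_1,\dots,X_{n+T}$.

\textit{Faithfulness.} Let $P\in\M$, $\rho_l=|\hat y_l-Pg_l|$ and $Z_l=\sqrt L\rho_l$. Since $\Phi_l(Pg_l)=0$, Taylor's formula and subadditivity give
\[
T|Ph_l|\le T\rho_l\,\omega_l(\rho_l)\le2^{-l}\kappa Z_l(1+Z_l),\qquad \kappa=\frac{T\omega(L^{-1/2})}{\sqrt L}\le6\sqrt\eta\le\frac1{16}.
\]
We have $\E Z_l\le1$, and the bounded differences inequality \cite{mcdiarmid} yields $\PP(Z_l>1+t)\le e^{-t^2/2}$ for $t\ge0$. Consequently $\E e^{Z_l^2/8}\le3$. Using $Z(1+Z)\le1+2Z^2$ and Jensen's inequality twice,
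\begin{equation}\label{pilot}
\E\,e^{T|Ph|_1}\le\sup_l\E\,e^{\kappa(1+2Z_l^2)}\le e^\kappa3^{16\kappa}\le e^{19\kappa}.
\end{equation}
Apply Lemma \ref{law} conditionally on the pilot and integrate. This proves \eqref{faithful} with $1+\eps_n=e^{19\kappa}$, which does not depend on $P$ and tends to $1$.

\textit{Efficiency.} By \eqref{pilot}, $T|Ph|_1\to0$ in probability. Thus Proposition \ref{means} applies conditionally on the pilot with probability tending to one. Let $\Delta=\sum_{l\le n}\|h_l-Ph_l-\xi_l\|$. Then $\Delta\le2\sum_l\omega_l(\rho_l)$, so that
\[
\E[A^2\Delta]\le4A^2\omega(L^{-1/2})\le8A^2\eta\longrightarrow0 .
\]
If $f\in\TT_P$, then $|\Lambda^*f|\le\Delta\|f\|$, and \eqref{keep} gives $\ha(f)=\alpha_n(f)+o_p(1)$. For fixed $l$, \eqref{forget} gives $\ha(h_l-Ph_l)=o_p(1)$. By Lemma \ref{law}, replacing $h_l-Ph_l$ by $\xi_l$ changes this variable by at most $e\Delta$ in conditional mean. So $\ha(\xi_l)=o_p(1)$. The space $\TT_P$ and the functions $\xi_l$ span a dense subspace of $L_0^2(P)$, and Remark \ref{dense} completes the proof.
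\end{proof}

Propositions \ref{parametric} and \ref{equations} now give the following.

\begin{corollary}\label{models}
Every regular parametric model with a weakly continuous parameter admits a faithful sequence of selection rules that is efficient at every $\theta$. If the derivative of $\sqrt{p_\theta}$ is locally Lipschitz in $L^2$, any prices with $\sqrt n\ll k_n\ll n$ can be used. The same prices can be used in the model of Proposition \ref{equations}.
\end{corollary}

\subsection{Known expectation of an unbounded function}

Let $g:\X\to\R^m$ be measurable. For $p\ge2$ and $B>0$, set
\[
\M_p=\{P:\ Pg=0,\ P|g|^p\le B\},\qquad\TT_P=\{a\in L_0^2(P):P(ag)=0\}.
\]
If $\Sigma=Pgg^T$ is invertible, then $\Pi_Pf=f-Pf-\mathrm{cov}_P(g,f)^T\Sigma^{-1}g$. Thus \eqref{efficient} is the expansion proved for $\PP_n^I$ in \cite{source}.

\begin{theorem}\label{momentup}
Let $p>2$, $k_n=o(n)$ and $k_n/n^{p/(2p-2)}\to\infty$. There is a sequence of selection rules with prices $k_n$ that is faithful on $\M_p$ and efficient at every $P\in\M_p$.
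\end{theorem}

\begin{proof}
Rescale $g$ so that $B=1$. Write $k_n=w\,n^{p/(2p-2)}$, with $w\to\infty$, and take
\[
c=\sqrt w\,n^{1/(2p-2)},\qquad h=\frac{g\,1_{|g|\le c}}{2mc},\qquad\sigma=\frac1c .
\]
For $P\in\M_p$ we have $\sum_l\|h_l\|\le\sigma$ and $|Ph|_1\le c^{-p}/2$. Let $A\to\infty$ so slowly that $A^2/\sqrt w$, $A^2k_n/n$ and $A^2c^{1-p/2}$ all tend to zero. For $n$ beyond a bound that does not depend on $P$,
\[
T\le2A^2k_n/\sqrt w\le k_n,\qquad T|Ph|_1\le A^2\sqrt n\,c^{1-p}\le A^2/\sqrt w .
\]
We run the chain on the first $n+T$ observations, and for smaller $n$ we keep the first $n$. Lemma \ref{law} gives faithfulness.

Next, $P(|g|^21_{|g|>c})\le c^{2-p}$. If $f\in\TT_P$, then $|\Lambda^*f|\le c^{1-p/2}\|f\|$, and \eqref{keep} gives $\ha(f)=\alpha_n(f)+o_p(1)$. For fixed $u$, the function $2m\Lambda u$ tends to $\langle u,g\rangle$ in $L^2(P)$, so \eqref{forget} gives $\ha(\langle u,g\rangle)=o_p(1)$. We conclude by Remark \ref{dense}.
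\end{proof}

\subsection{Exactly independent output}

The factor $1+\eps_n$ disappears if further observations may be requested on a rare event. We use a Bernoulli factory, in the sense of Keane and O'Brien \cite{keane}.

\begin{lemma}[Huber \cite{huber}]\label{factory}
Let $N>1$ and $\zeta\in(0,1)$. There is an algorithm that, given independent coins with an unknown success probability $r$ such that $Nr\le1-\zeta$, returns a coin with success probability $Nr$. It uses on average at most $9.5N/\zeta$ coins.
\end{lemma}

\begin{theorem}\label{exact}
Let a sequence of selection rules be faithful on $\M$. There are procedures, not depending on $P$, that read a random number $\tau_n$ of observations and keep $n$ of them, with the following properties.
\begin{itemize}
\item For all $P\in\M$ and all $n$, the kept points have law exactly $P^n$, and $\E\tau_n<\infty$.
\item On an event that is independent of the observations and has probability tending to one, $\tau_n=n+k_n$ and the procedure is the given rule.
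\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\eps_n>0$. For $y\in\X^n$, consider the following experiment. Choose uniformly a set $I$ of $n$ indices among $n+k_n$, put $y$ at these places, and fill the other places with new observations. Run the rule, and declare a success if it selects $I$. Let $r_P(y)$ be the probability of success. Summing over $I$ shows that $\Law_P(Y)$ has density $q_P=\binom{n+k_n}{n}r_P$ with respect to $P^n$. With $c=(1+\eps_n)^{-2}$, we have $cq_P\le1/(1+\eps_n)$ almost everywhere. Lemma \ref{factory} therefore produces a coin with success probability $cq_P(y)$. If $c\binom{n+k_n}{n}\le1$, thinning one experiment is enough.

With probability $c$, run the given rule. Otherwise, draw a new sample $y$ of size $n$, toss the coin $cq_P(y)$, and repeat until a toss fails. Then keep the current $y$. Each trial ends the loop with probability $1-c>0$ and has finite mean cost, so $\E\tau_n<\infty$. The output of the loop has density $(1-cq_P)/(1-c)$. The overall density is $cq_P+(1-cq_P)=1$.
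\end{proof}

For this procedure we define $\widehat S$ as before when the given rule is run, and by $S(Y)$ otherwise. It is still a conditional expectation of $S(Y)$. Thus $\hP$ is exactly unbiased, it is dominated by $\PP_n$ in the convex order, and \eqref{efficient} is preserved. The bound on $\E\tau_n$ given by the proof is very large, and we do not claim that $\E\tau_n/n\to1$.

\begin{remark}\label{complete}
With a fixed sample size, $\eps_n=0$ is impossible in general. Take $P_\theta(\{x\})\propto e^{\theta x}$ on $\{0,1,\sqrt2\}$, $\theta\in\R$. The sum of the observations is complete and determines $\PP_{n+k_n}$. If $\eps_n=0$, then $\hP f$ is unbiased, so its conditional expectation given this sum is $\PP_{n+k_n}f$. Hence $\liminf\E\ha(f)^2\ge\|f\|^2$ for all $f\in L_0^2(P_\theta)$. This contradicts efficiency, since $\TT_{P_\theta}$ is a line in a plane.
\end{remark}

\section{The price of the information}\label{price}

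In this section the rules are arbitrary Markov kernels, which may create new points. All the lower bounds rest on one inequality.

\begin{lemma}\label{key}
Let $P$ and $Q$ be equivalent laws with $\ell=\log(dQ/dP)\in L^1(P)$. If a rule of price $k$ satisfies $\Law_P(Y)\le CP^n$ and $\Law_Q(Y)\le CQ^n$, then
\[
\E_P\exp\Big(\sum_{i=1}^{n+k}\ell(X_i)-n\,\hP\ell\Big)\le C .
\]
\end{lemma}

\begin{proof}
The first assumption ensures that $\hP\ell$ is finite almost surely. By Jensen's inequality and a change of measure, the left-hand side is at most
\[
\E_P\exp\Big(\sum_{i=1}^{n+k}\ell(X_i)-\sum_{i=1}^n\ell(Y_i)\Big)=\E_Q\exp\Big(-\sum_{i=1}^n\ell(Y_i)\Big)\le C\,(Qe^{-\ell})^n=C .\qedhere
\]
\end{proof}

From now on in this section, $C=\sup_n(1+\eps_n)$.

\subsection{Curved models}

\begin{theorem}\label{pkd}
Assume that a sequence of rules is faithful on $\M$ and efficient at $P\in\M$, and that $\liminf k_n/\sqrt n<\infty$. If $Q\in\M$ is equivalent to $P$ and $\ell=\log(dQ/dP)\in L^2(P)$, then $\ell-P\ell\in\TT_P$.

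In particular, let $\M$ be a regular parametric model of equivalent laws whose log-likelihood ratios belong to $L^2(P_{\theta_0})$. A faithful sequence that is efficient at $\theta_0$ must satisfy $k_n/\sqrt n\to\infty$, unless $\M$ is an exponential family with statistic $\dot\ell_{\theta_0}$.
\end{theorem}

\begin{proof}
Let $D_n$ be the exponent in Lemma \ref{key}. By Markov's inequality, $\PP(D_n>\sqrt n)\le Ce^{-\sqrt n}$. Along a subsequence where $k_n/\sqrt n\to c<\infty$, efficiency gives
\[
\frac{D_n}{\sqrt n}=\alpha_n(\ell)-\ha(\ell)+\frac1{\sqrt n}\sum_{i=n+1}^{n+k_n}\ell(X_i)\Rightarrow\mathcal N\big(cP\ell,\|\ell^\perp\|^2\big).
\]
These two facts force $\ell^\perp=0$. In the parametric case this says that every $\log(dP_\theta/dP_{\theta_0})$ is an affine function of $\dot\ell_{\theta_0}$.
\end{proof}

In the language of information geometry, a price $O(\sqrt n)$ forces such a parametric model to be autoparallel for the exponential connection. The other exponents of Theorem \ref{main} are also sharp.

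\begin{proposition}\label{holder}
Let $0<\beta\le1$ and $P_\theta=\mathcal N\big((\theta,|\theta|^{1+\beta}),I_2\big)$, $\theta\in\R$. Given $k_n=o(n)$, a faithful sequence with these prices that is efficient at $\theta=0$ exists if and only if $k_n/n^{1/(1+\beta)}\to\infty$.
\end{proposition}

\begin{proof}
Sufficiency follows from Proposition \ref{parametric} and Theorem \ref{main}. Conversely, assume that $k_n/n^{1/(1+\beta)}\to c<\infty$ along a subsequence. Fix $t>0$ and define $\theta>0$ by $\theta^{1+\beta}=t/\sqrt n$. The log-likelihood ratios of $P_{\pm\theta}$ with respect to $P_0$ are
\[
\pm\theta x_1+\frac{t}{\sqrt n}x_2-\frac{\theta^2}2-\frac{t^2}{2n}.
\]
Apply Lemma \ref{key} to both and use the Cauchy--Schwarz inequality, which removes $x_1$:
\[
\E_{P_0}\exp\Big(\frac t{\sqrt n}\sum_{i=1}^{n+k_n}X_{i,2}-t\,\ha(x_2)\Big)\le C\exp\Big(\frac{k_n\theta^2}2+\frac{k_nt^2}{2n}\Big).
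\]
The tangent space at $0$ is spanned by $x_1$, so $\ha(x_2)=o_p(1)$. Fatou's lemma yields $e^{t^2/2}\le C\exp(ct^{2/(1+\beta)}/2)$, which fails for large $t$.
\end{proof}

\subsection{Unbounded functions}

\begin{theorem}\label{momentlow}
Assume that $|g|$ takes all sufficiently large values. Let $p\ge2$, and let $P\in\M_p$ be such that $\Sigma$ is invertible and $P|g|^p<B$. If $p>2$, every sequence that is faithful on $\M_p$ and efficient at $P$ satisfies
\[
k_n/n^{p/(2p-2)}\longrightarrow\infty .
\]
If $p=2$, there is no such sequence.
\end{theorem}

\begin{proof}
Suppose that $k_n/n^{p/(2p-2)}\to c<\infty$ along a subsequence. For $p=2$ this holds with $c=0$, since $k_n=o(n)$. Fix $t>0$ and let $B'=(B-P|g|^p)/2$ and $\rho_n=(B'\sqrt n/t)^{1/(p-1)}$. For large $n$ we can choose $r_n\in[\rho_n/2,\rho_n]$ with $P(|g|=r_n)=0$, and a point $x_n$ with $|g(x_n)|=r_n$. Passing to a further subsequence, $v_n=g(x_n)/r_n$ converges to a unit vector $v$.

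Since $\Sigma$ is invertible, there is a bounded centred function $\zeta:\X\to\R^m$ with $P(g\zeta^T)=I_m$. Put $a_n=-\langle v_n,\zeta\rangle$, $a=-\langle v,\zeta\rangle$, and
\[
R_n=\Big(1+\frac{ta_n}{\sqrt n}\Big)P,\qquad w_n=\frac t{\sqrt n\,r_n},\qquad Q_n=\frac{R_n+w_n\delta_{x_n}}{1+w_n}.
\]
Then $Q_ng=0$ and $w_nr_n^p\le B'$, so $Q_n\in\M_p$ for large $n$. Therefore
\[
(1+w_n)^{-n-k_n}\Law_{R_n}(Y)\le\Law_{Q_n}(Y)\le CQ_n^n .
\]
We have $\Law_{R_n}(Y)\ll\Law_P(Y)\ll P^n$. So $\Law_{R_n}(Y)$ is carried by the set where no coordinate equals $x_n$, and on this set $Q_n^n=(1+w_n)^{-n}R_n^n$. Hence
\[
\Law_{R_n}(Y)\le Ce^{k_nw_n}R_n^n,\qquad\limsup k_nw_n\le2c\,(t^p/B')^{1/(p-1)} .
\]
We apply Lemma \ref{key} to $R_n$. Uniformly on $\X$,
\[
\log\frac{dR_n}{dP}=\frac{ta_n}{\sqrt n}-\frac{t^2a_n^2}{2n}+O(n^{-3/2}).
\]
Both $\PP_{n+k_n}a_n^2$ and $\hP a_n^2$ tend to $Pa^2$ in probability. By efficiency, the exponent in the lemma is thus $t\alpha_n(a^\perp)+o_p(1)$. Fatou's lemma gives
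\[
\exp\big(t^2\|a^\perp\|^2/2\big)\le C\exp\big(2c\,(t^p/B')^{1/(p-1)}\big).
\]
Since $P(a^\perp g)=P(ag)=-v$, we have $\|a^\perp\|^2\ge1/P|g|^2$, whatever $t$ is. The inequality fails for large $t$, because either $p/(p-1)<2$ or $c=0$.
\end{proof}

The assumption on $g$ holds for $g(x)=(x,x^2-1)$, the centred version of the example simulated in \cite{source}. The case $p=2$ also rules out any model containing $\M_2$.

\section{Concentration and asymptotic results}\label{concentration}

In this section we fix a faithful sequence of selection rules, such as those of Theorems \ref{main} and \ref{momentup}. Outer expectation is denoted by $\E^*$.

\subsection{Inequalities valid at every sample size}

\begin{theorem}\label{risk}
Let $P\in\M$ and $n\ge1$.
\begin{itemize}
\item For every map $S$ from $\X^n$ to a real vector space, and every convex function $\varphi$ on that space with values in $[0,\infty]$,
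\begin{equation}\label{convex}
\E^*\varphi(\widehat S)\le(1+\eps_n)\,\E^*\varphi\big(S(X_1,\dots,X_n)\big).
\end{equation}
\item Let $\mathcal F\subset L^1(P)$ be countable, and let $\psi:\R\to\R$ be a convex function such that $\PP(\sup_{\mathcal F}|\alpha_n|>t)\le e^{-\psi(t)}$ for all real $t$. Then, for all real $t$,
\[
\PP\big(\textstyle\sup_{\mathcal F}|\ha|>t\big)\le(1+\eps_n)\,e^{1-\psi(t)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $U\ge\varphi\circ S$ be a measurable cover under $P^n$. By convexity, $\varphi(\widehat S)\le\sum_I\pi(I\mid X)U(X_I)$. The expectation of the right-hand side is $\E U(Y)\le(1+\eps_n)P^nU$, which proves \eqref{convex}.

The second point follows by a standard argument, see \cite{panchenko} for a version of it. Since $\psi\le0$ on $(-\infty,0)$, the function $\psi$ is nondecreasing. Let $\lambda$ be its right derivative at $t$. If $\lambda=0$, then $\psi(t)\le0$ and there is nothing to prove. Otherwise $1_{x>t}\le(1+\lambda(x-t))_+$, and \eqref{convex} bounds the probability by
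\[
(1+\eps_n)\lambda\int_{t-1/\lambda}^\infty e^{-\psi(t)-\lambda(s-t)}\,ds=(1+\eps_n)\,e^{1-\psi(t)} .\qedhere
\]
\end{proof}

For example, on the real line the inequality $\PP(\sup_x|\alpha_n(1_{(-\infty,x]})|>t)\le2e^{-2t^2}$ of Massart \cite{massart} holds for $\ha$ with the same exponent, the factor $2$ being replaced by $2e(1+\eps_n)$.

\subsection{Donsker theorem and efficient estimators}

\begin{theorem}\label{donsker}
Assume moreover that the sequence is efficient at $P\in\M$, and let $G$ be the $P$-Brownian bridge.
\begin{itemize}
\item For every $P$-Donsker class $\mathcal F$, we have $\ha\Rightarrow(G(\Pi_Pf))_{f\in\mathcal F}$ in $\ell^\infty(\mathcal F)$.
\item Let $q\in\{1,2\}$, and let $S_n$ be real statistics such that $\sqrt n(S_n-\tau)-\alpha_n(f)\to0$ in $L^q$, for some $\tau\in\R$ and $f\in L^2(P)$. Then $\sqrt n(\widehat S_n-\tau)-\alpha_n(\Pi_Pf)\to0$ in $L^q$.
\end{itemize}
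\end{theorem}

\begin{proof}
The finite-dimensional laws converge by \eqref{efficient}. By \cite[Corollary 2.3.12]{vdvw}, a Donsker class is totally bounded for the standard deviation semimetric $\rho$, and
\[
\E^*\sup_{\rho(f,f')<\delta_n}|\alpha_n(f-f')|\longrightarrow0\qquad\text{whenever }\delta_n\to0 .
\]
This supremum is a convex function of $\alpha_n$. By \eqref{convex}, the same convergence holds for $\ha$, which is therefore asymptotically equicontinuous. This proves the first point. For the second, apply \eqref{convex} to the remainder with $\varphi=|\cdot|^q$, and use Remark \ref{dense}.
\end{proof}

Consider a parametric model as in Corollary \ref{models}. If $S_n$ is a regular estimator of a coordinate of $\theta$, then $\Pi_Pf$ is the efficient influence function \cite{bkrw}. One sequence of rules thus makes efficient every regular estimator that is asymptotically linear in $L^1$, and it multiplies none of its nonnegative convex risks by more than $1+\eps_n$.

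\section{Informed estimation of a centre of symmetry}\label{symmetry}

As an illustration, let $\M$ be the set of all laws on $\R$ that are symmetric about some unknown point $\theta$. Let $I(P)$ be the Fisher information for location, with $I(P)=\infty$ if $P$ has no absolutely continuous density. Stone \cite{stone} constructed estimators of $\theta$ with asymptotic variance $1/I(P)$. We show that a weighted sample mean does the same while retaining the risk bounds of the ordinary mean $\bar X_n$.

\begin{theorem}
Let $\sqrt n\ll k_n\ll n$. There are numbers $\eps_n\to0$ and estimators $\widehat\theta_n$, each a convex combination of $X_1,\dots,X_{n+k_n}$, with the following properties.
\begin{itemize}
\item For all $P\in\M$, all $n$ and all convex $\varphi\ge0$, we have $\E\varphi(\widehat\theta_n-\theta)\le(1+\eps_n)\E\varphi(\bar X_n-\theta)$.
\item For all $P\in\M$ with finite variance, $n\,\E(\widehat\theta_n-\theta)^2\to1/I(P)$.
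\end{itemize}
\end{theorem}

\begin{proof}
Let $\phi$ be the characteristic function of $P$. For all rationals $t_1,\dots,t_r$ with sum zero, every $P\in\M$ satisfies $\operatorname{Im}\prod_j\phi(t_j)=0$. These are polynomial relations between bounded expectations, so Theorem \ref{main} applies with $\beta=1$. Let $\widehat\theta_n$ be the mean of $\hP$. The first point is \eqref{convex}.

To compute $\TT_P$ we may take $\theta=0$, since the relations are invariant under translation. Then $\phi$ is real. For $a\in L_0^2(P)$, put $u(t)=\int a(x)\sin(tx)\,P(dx)$. By continuity, $a\in\TT_P$ if and only if
\[
\sum_ju(t_j)\prod_{i\ne j}\phi(t_i)=0\qquad\text{for all reals with }\sum_jt_j=0 .
\]
Assume that this holds. Taking three terms shows that $u/\phi$ is additive near $0$, hence equal to $ct$ there. Taking $t$ together with $r$ copies of $-t/r$, for large $r$, then gives $u(t)=ct\phi(t)$ for all $t$. Conversely, this identity implies the displayed condition.

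If $a_o$ is the odd part of $a$, the identity says that $a_oP=-cP'$ in the sense of distributions. So either $a_o=0$, or $P$ has an absolutely continuous density $p$ and $a_o=-cp'/p$, in which case $I(P)<\infty$. Thus $\TT_P$ is spanned by the centred even functions and, when $I(P)<\infty$, by the score $\dot\ell=-p'/p$.

The function $f(x)=x$ is odd. If $I(P)=\infty$, then $\Pi_Pf=0$. Otherwise, differentiating $\int\dot\ell(x)\sin(tx)\,P(dx)=t\phi(t)$ at $0$ gives $P(f\dot\ell)=1$, so $\Pi_Pf=\dot\ell/I(P)$. In both cases $\|\Pi_Pf\|^2=1/I(P)$, and Remark \ref{dense} gives the second point.
\end{proof}

\end{document}
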